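\documentclass[aps,prx,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Statistical Mechanics of Very Deep ReLU Networks:\\ Self-Tuning from the Ordered Phase to the Edge of Chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A random network carries signals through many layers only if its weight variance is tuned to the edge of chaos. Li and Sompolinsky found that in linear networks learning can do this tuning by itself. Their heuristic extension to rectified linear units (ReLU) failed at large depth. Here we solve the ReLU problem rigorously, to leading order in the depth $L$. A network of width $N$ has Gaussian biases and Gaussian weights in the ordered phase, $\sigma^2<2$, and is conditioned to fit $P$ labels within a tolerance. The inputs are normalized. The labels are bounded, have nonvanishing variance, and have a linear or few-neuron interpolant of squared norm $O(N)$. For fixed $P/N$ and a bounded input kernel, the free energy is $NLI+O(N)$ with $I$ explicit, and the hidden-layer posterior is within relative entropy $O(N)$ of an explicit layerwise ensemble. As $L\to\infty$ the layers become critical: they carry a mode of unit gain, and the fraction of active neurons rises from $1/2$ to the root of $\sigma^2p^3=(1-p)^2$. For well-conditioned data with $P\ll N$, the renormalization sets in at the logarithmic depth $\log(N/P)/\log(2/\sigma^2)$. For few-neuron teachers we obtain a generalization bound that is independent of depth at large width. The same $I$ governs networks without biases when $N\to\infty$ first, and it is strictly below the value given by scalar kernel renormalization.
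\end{abstract}

\maketitle

\section{Introduction}

Depth gives neural networks much of their power, but it also makes it hard for information to reach the output. Random networks have an ordered phase, in which differences between inputs decay exponentially with depth, and a phase in which they are amplified \cite{poole,schoenholz}. For ReLU units the boundary, known as the edge of chaos, is the single value $\sigma^2=2$ of the weight variance \cite{hayou}. In the Gaussian Process (GP) theory of infinitely wide networks \cite{lee}, learning leaves the statistics of the hidden layers unchanged, so the variance has to be tuned by hand.

Li and Sompolinsky \cite{LS} showed that linear networks behave differently when the load $\alpha=P/N$ is finite. They integrated out the layers one at a time, a method they named the Back-Propagating Kernel Renormalization (BPKR). The renormalized gain of a layer then tends to one at large depth, over a whole range of prior variances. For ReLU networks they proposed to keep the same scalar equation and to insert the GP kernel. This agreed with simulations for up to about five layers and failed beyond. Two questions remained: does a nonlinear network tune itself, and what equation replaces the scalar one at large depth?

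Later work has made the linear theory exact at finite size \cite{HZ} and has developed the scalar approximation for nonlinear networks \cite{pacelli,ewa}. Deviations are seen when both depth and sample size are large \cite{ewa}, and when a few neurons condense \cite{twofluid}. Rigorous nonlinear results cover Bayes-optimal learning of a matched teacher at fixed depth \cite{camilli}, and large deviations at fixed depth and sample size \cite{ldp}. Large depth has been treated for shaped activations, whose nonlinearity vanishes with the size of the network, with explicit formulas at first order in $LP/N$ \cite{HZ2,HJ}.

In this work we answer both questions for the ordinary ReLU, throughout the ordered phase and at arbitrarily large $LP/N$. To our knowledge this is the first rigorous solution of an unshaped nonlinear network in that regime. Section \ref{sec:bpkr} gives the renormalization equation, the free energy, and an explicit ensemble that describes the posterior. Section \ref{sec:layers} shows that the trained layers are critical, and finds the depth at which the GP description of the layers ends. Section \ref{sec:gen} treats generalization. Section \ref{sec:ext} covers networks without biases, multiple outputs and finite temperature. Limitations are discussed in the last section, and all proofs are in the Appendices.

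\section{\label{sec:bpkr}Kernel Renormalization for Deep ReLU Networks}

\subsection{Statistical mechanics of learning in the ordered phase}

The network has $L\ge2$ hidden layers of width $N$. With $\phi(h)=\max(h,0)$ and $z_0=x\in\mathbb R^{N_0}$,
\begin{equation}
h_l=W_lz_{l-1}+\sigma_bb_l,\qquad z_l=\frac{\sigma}{\sqrt N}\phi(h_l),\qquad f(x)=a\cdot z_L+\sigma_bb .
\end{equation}
Under the prior $\PP$, all entries of $W_l,b_l,a,b$ are independent standard Gaussians. We write $\hat z=(z,\sigma_b)$ and $\hat W_l=(W_l,b_l)$, so that $h_l=\hat W_l\hat z_{l-1}$. A prior layer multiplies the squared length of a small perturbation by $\chi=\sigma^2/2$ on average. We assume
\begin{equation}
0<\chi<1,
\end{equation}
and $\sigma_b>0$ unless stated otherwise.

\textbf{Zero temperature:} We use the zero-temperature Gibbs distribution of the loss that ignores errors below $\epsilon$:
\begin{equation}
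\mathcal F=\{|f(x^\mu)-y^\mu|\le\epsilon,\ \mu=1,\dots,P\},\qquad Z=\PP(\mathcal F),\qquad \Pi=\PP(\,\cdot\,|\,\mathcal F).
\end{equation}
The squared loss is considered in Section \ref{sec:T}.

\textbf{Data:} Let $K_0=(x^\mu\cdot x^\nu)$ be the input kernel, and put $\bar\alpha=2+P/N$. Fix an integer $B\ge2$. Positive constants $c,C,C_0$ depend only on $\sigma,\sigma_b,B$ unless stated otherwise. We assume:
\begin{itemize}
\item[(H1)] $|x^\mu|=1$ for all $\mu$, and $\operatorname{rank}K_0\le BN$.
\item[(H2)] $y^\mu=\sum_{k=1}^B\varsigma_k\phi(w_k\cdot x^\mu)$, where $\varsigma_k=\pm1$, $|w_k\cdot x^\mu|\le B$ and $|w_k|\le R$, for some $R$ with $1\le R^2\le BN$.
\item[(H3)] The empirical standard deviation of the labels is at least $1/B$, and $0<\epsilon\le1/(2B)$.
\item[(H4)] $N\ge(\bar\alpha/\epsilon)^{C_0}$ for a sufficiently large $C_0$, and $L\le e^N$.
\end{itemize}
No statistical model of the data is assumed. Since $h=\phi(h)-\phi(-h)$, (H2) covers \emph{arbitrary} bounded labels $Y$ with $Y^\top K_0^{-1}Y=O(N)$. In that case one may take $R^2=Y^\top K_0^{-1}Y$ (or $1$, if this is larger). Then $R^2/N=\alpha r_0$, where $r_0$ is the mean squared readout of Ref.~\cite{LS}.

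\textbf{Thermodynamic limit:} By this we mean $N\to\infty$ with $P/N\to\alpha\in(0,\infty)$, with $L,\epsilon,B$ fixed, and with the operator norm $\|K_0\|$ bounded. Since $R$ is only an upper bound, we then take $R^2=BN$. The main theorems hold at finite size and also cover other limits.

\subsection{The renormalization equation}

The order parameter is the gain $u$ of a layer. Given $u>0$, define $p\in(0,1)$ and a cost $I$ by
\begin{equation}
\boxed{\;u=\frac{\sigma^2p^3}{(1-p)^2},\qquad I(u)=\frac{p(2p-1)}{2(1-p)^2}+\log(2-2p).\;}\label{eq:main}
\end{equation}
The prior has $u=\chi$, $p=1/2$ and $I=0$. The gain selected by learning is
\begin{equation}
u=\max\Big\{\chi,\ \min\{1,R^2/N\}^{1/L}\Big\}.\label{eq:u}
\end{equation}
Errors are expressed through
\begin{equation}
D_0=\log^2\frac{\bar\alpha}{\epsilon}+\frac{L\log(NL)}{N},\qquad D=D_0+\log_+\frac{R^2\|K_0\|}{P},
\end{equation}
where $\log_+=\max(\log,0)$.

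\begin{theorem}[Free energy]\label{thm:Z}
Let $\chi<1$ and $\sigma_b>0$, and assume (H1)--(H4). With $u$ given by Eq.~\eqref{eq:u},
\begin{equation}
\big|\log Z+NL\,I(u)\big|\le CND .
\end{equation}
\end{theorem}

The error is the cost of about $D$ layers, so the free energy per layer is exact whenever $D/L\to0$. In the thermodynamic limit $u=1$, and $D$ is bounded independently of the depth.

\subsection{The renormalized ensemble}

Let $v=p^2/(1-p)^2$ and $s=1-1/v$, so that $u=\sigma^2pv$. We define a law $\Q$ on the hidden layers with the help of an auxiliary \emph{pilot}, which consists of an activity vector $z_l^*$ and a unit direction $e_l$.

The first layer is drawn from the prior. The direction $e_1$ is uniform, and $z_1^*$ is a randomized first-layer response, specified in Eq.~\eqref{eq:pilot}. For $l\ge2$, the rows $\hat w=(w,b)$ of $\hat W_l$ are independent given the past. Their density with respect to the prior is
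\begin{equation}
2(1-p)\exp\Big(\frac s2\,\ind_{h^*>0}\,\xi^2\Big),\qquad h^*=\hat w\cdot\hat z^*_{l-1},\quad \xi=w\cdot e_{l-1}.\label{eq:row}
\end{equation}
The pilot then passes through the layer: $z_l^*=\sigma N^{-1/2}\phi(h^*)$, and $e_l$ is the normalization of $(\ind_{h_i^*>0}\,\xi_i)_i$. If that vector vanishes, $e_l$ is a fixed unit vector.

Under the prior, the symmetry $\hat w\to-\hat w$ makes the sign of $h^*$ a fair coin independent of $\xi^2$. So Eq.~\eqref{eq:row} is normalized. Under $\Q$ a neuron is active at the pilot with probability $p$, and an active neuron has $\langle\xi^2\rangle=v$.

\begin{theorem}[Posterior]\label{thm:Q}
Under the assumptions of Theorem \ref{thm:Z}, every event $A$ that depends only on the hidden layers satisfies
\begin{equation}
\Pi(A)\le e^{CND}\,\Q(A)^{1/2}.
\end{equation}
In particular, the hidden-layer posterior has relative entropy at most $CND$ with respect to $\Q$.
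\end{theorem}

In the thermodynamic limit, learning moves the network away from the prior by a relative entropy $NLI+O(N)$. The ensemble $\Q$ accounts for all of this except $O(N)$.

\subsection{Qualitative differences between ReLU and linear layers}

The scalar ansatz of Ref.~\cite{LS} assigns to a gain $u$ the cost it would have in a linear layer,
\begin{equation}
I_{\rm lin}(u)=\tfrac12\big[u/\chi-1-\log(u/\chi)\big].
\end{equation}
A ReLU layer can also raise its gain by switching on more neurons, which lowers the cost. Indeed,
\begin{equation}
I(u)=\max_{s<1}\Big[\frac{su}{2\sigma^2}-\log\frac{1+(1-s)^{-1/2}}2\Big],\qquad
I_{\rm lin}(u)=\max_{s<2}\Big[\frac{su}{2\sigma^2}+\frac12\log\Big(1-\frac s2\Big)\Big].
\end{equation}
Strict convexity of $(1-s)^{-1/2}$ gives $0<I(u)<I_{\rm lin}(u)$ for all $u>\chi$. The ratio $I/I_{\rm lin}$ tends to $2/5$ as $u\to\chi$, so the discrepancy persists for weak renormalization. For $\sigma=u=1$ one finds $p\approx0.570$ and $I\approx0.065$, whereas $I_{\rm lin}\approx0.153$.

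\section{\label{sec:layers}Changes in Signal Propagation Across Layers}

\subsection{Layerwise gains and activities}

We now turn from the pilot to the response of the trained network to real inputs. Let $p_l(x)$ be the fraction of neurons in layer $l$ that are active on the input $x$. Let $J_l(x)=\partial z_l/\partial z_{l-1}$ and $J_{l,n}=J_n\cdots J_{l+1}$.

\begin{theorem}[Self-tuning]\label{thm:crit}
Make the assumptions of Theorem \ref{thm:Z}, and let $D\le L$. Let $\mathcal X$ be any prescribed set of at most $e^N$ unit inputs, training or test. With posterior probability at least $1-e^{-ND}$, the following hold.
\begin{itemize}
\item[(a)] There are unit vectors $e_1,\dots,e_L$ such that, for every $x\in\mathcal X$,
\begin{equation}
\frac1L\sum_{l=2}^L\Big(|p_l(x)-p|+\big|J_l(x)e_{l-1}-\sqrt u\,e_l\big|^2\Big)\le C\Big(\frac DL\Big)^{1/18}.
\end{equation}
\item[(b)] For every $x\in\mathcal X$ and $1\le l<l+k\le L$,
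\begin{equation}
\|J_{l,l+k}(x)\|\le u^{k/2}\,e^{C(\sqrt{Dk}+D)}.
\end{equation}
\item[(c)] For every $x\in\mathcal X$ and $k\ge1$, the inequality $\|J_{l,l+k}(x)\|\ge u^{k/2}/2$ holds for all but at most $C_kL(D/L)^{1/18}$ values of $l\le L-k$.
\end{itemize}
\end{theorem}

Take the thermodynamic limit, then $L\to\infty$, and then $k\to\infty$. The Lyapunov exponent $k^{-1}\log\|J_{l,l+k}(x)\|$ of a typical block tends to zero, although its prior value is $\frac12\log\chi<0$. This is the sense in which learning brings the network to the edge of chaos. By (a), the signal can travel along a mode of unit gain that is common to all the inputs in $\mathcal X$.

The state differs from a prior tuned to $\sigma^2=2$, where half the neurons are active and a generic direction has unit gain. In $\Q$ we have $p>1/2$, and a fixed direction orthogonal to $e_l$ is still contracted at the pilot, with gain $\sigma^2p=1/v<1$.

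\subsection{Dependence on depth and width}

Consider joint limits in which $N,L\to\infty$ and $\log L=o(N)$, with $\epsilon$ fixed and $P/N$ bounded.

\textbf{Correlated data:} Since $\|K_0\|\le P$, we always have $D\le D_0+\log(BN)$. Hence $u\to1$ and $D/L\to0$ whenever $L\gg\log N$. Self-tuning then holds for all data satisfying (H1)--(H3), whatever the size of $\|K_0\|$.

\textbf{Comparison with the GP theory:} Suppose that the eigenvalues of $K_0$ stay between two positive constants and that $P\ll N$. Then $R^2$ can be taken of order $P$, so that $D/L\to0$. Equation \eqref{eq:u} becomes
\begin{equation}
u=\chi^{\min\{1,\,L_c/L\}}+o(1),\qquad L_c=\frac{\log(N/P)}{\log(1/\chi)}.
\end{equation}
Below $L_c$, the gain and the active fraction keep their GP values $\chi$ and $1/2$. Above $L_c$ they move continuously toward the critical values. Thus the GP description of the hidden layers ends at a depth logarithmic in the width, even for a fixed training set, where $LP/N$ is still vanishingly small.

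\section{\label{sec:gen}Generalization}

The usual PAC-Bayes estimate \cite{mcallester} bounds the test error by about $-P^{-1}\log Z$. By Theorem \ref{thm:Z} this is close to $LI/\alpha$, which is useless at large depth. However, the term $NLI$ is the price of transmitting any signal at all, and it cancels from the generalization error.

Let the examples be drawn independently from a distribution of unit inputs with $N_0\le BN$. Let the labels come from a fixed teacher that satisfies (H2) on the support of this distribution. Define $\varepsilon_g(f)$ as the probability that $|f(x)-y(x)|>\epsilon$ on a new input. Let $\mathcal G$ be the event that the first $\lceil P/2\rceil$ examples satisfy (H3) and have a kernel of norm at most $BP/R^2$.

\begin{corollary}\label{cor:gen}
In this setting, with $\chi<1$, $\sigma_b>0$ and (H4),
\begin{equation}
\E_{\rm data}\big[\ind_{\mathcal G}\,\langle\varepsilon_g\rangle_\Pi\big]\le \frac{CN}{P}\Big(\log^2\frac{\bar\alpha}\epsilon+\frac{L\log(NL)}N\Big).
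\end{equation}
\end{corollary}

For $L\le N/\log N$ the bound is $C\alpha^{-1}\log^2(\bar\alpha/\epsilon)$. A sufficiently large multiple of $N$ examples therefore suffices, although the network has about $N^2L$ weights.

For example, take $N_0=N$, uniform inputs in $\{\pm N^{-1/2}\}^N$, and $y=Nx_1x_2=\frac{\sqrt N}2(|x_1+x_2|-|x_1-x_2|)$. With $R^2=N$, $\alpha\ge1$, a suitable absolute $B$ and $\epsilon\le1/(2B)$, the event $\mathcal G$ has probability tending to one. The network learns this rule as $\alpha$ grows, while inner-product kernels at such loads capture only the linear part of a target \cite{mmm}.

\section{\label{sec:ext}Extensions}

In this section we assume $\chi<1$ and (H1)--(H3), and we work in the thermodynamic limit. Constants may also depend on $\alpha$, $\epsilon$ and the bound on $\|K_0\|$, but not on $L$.

\subsection{Networks without biases}

The ReLU networks of Ref.~\cite{LS} have no biases. They obey the same renormalization equation.

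\begin{theorem}\label{thm:nobias}
Let $\sigma_b=0$. For every sufficiently large $L$, and for $N$ sufficiently large depending on $L$, the conclusions of Theorems \ref{thm:Z} and \ref{thm:Q} hold with $u=1$ and with $D$ replaced by $\log^2L$.
\end{theorem}

The scalar ansatz therefore gives the wrong free energy per layer at large depth, at every load $\alpha>0$ and every $\sigma^2<2$.

\subsection{Multiple outputs}

In a linear network each output mode is renormalized separately and pays its own cost in every layer \cite{LS}. In a ReLU classifier one mode suffices.

\begin{corollary}\label{cor:m}
Let $\sigma_b>0$, and suppose that the labels are class indices $y^\mu\in\{1,\dots,m\}$. Condition a network with $m$ independent Gaussian readouts to match the one-hot targets within $\epsilon\le1/(2Bm^2)$. Then, for $L\ge3$ and large $N$, we have $|\log Z+NLI(1)|\le C_mN$.
\end{corollary}

\subsection{\label{sec:T}Finite temperature}

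Let $Z_T=\E\exp[-\frac1{2T}\sum_\mu(f(x^\mu)-y^\mu)^2]$ be the partition function of the squared loss.

\begin{corollary}\label{cor:T}
Let $\sigma_b\ge0$, let the labels have mean zero and fixed variance $V$, and let $T=T_0/L$ with $T_0>0$ fixed. Then
\begin{equation}
\lim_{L\to\infty}\limsup_{N\to\infty}\Big|\frac{\log Z_T}{NL}+\min\Big\{I(1),\frac{\alpha V}{2T_0}\Big\}\Big|=0 .
\end{equation}
\end{corollary}

There is a first-order transition at $T=\alpha V/(2LI(1))$. Below it the free energy is that of the self-tuned state. Above it the free energy is that of a network with zero output.

\section{Discussion}

\textbf{Summary:} Self-tuning, found in Ref.~\cite{LS} for linear networks, also occurs in ReLU networks throughout the ordered phase. At large depth the scalar equation is replaced by Eq.~\eqref{eq:main}. The new effect is that learning changes how many neurons are active, as well as how strongly they couple to the signal.

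\textbf{Relation to other methods:} The prior gain of a ReLU network along a fixed direction is a product of independent factors \cite{HN}, and $I$ is the Cram\'er rate function of one factor. The work here lies in showing that this single-input quantity controls the posterior with $P\propto N$ constraints, up to an error that does not grow with depth. The upper bound uses the Maurey--Pisier interpolation \cite{pisier}. The lower bound builds a channel that carries all $P$ labels at the cost of one direction.

Criticality has also been obtained by maximizing the evidence over prior variances \cite{RYH}, by adaptive rules \cite{vock}, and by finite-width corrections to the initialization \cite{caesar}. Here the prior is fixed, and the tuning results from conditioning alone. Corollary \ref{cor:m} is a Bayesian counterpart of the low-rank bottlenecks found for minimum-norm deep networks \cite{jacot}.

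\textbf{Extensions of present work:} We have bounded the $O(N)$ term of the free energy but have not computed it, so we have no formula for the predictor. The lower bound on Jacobians concerns typical blocks of fixed length, rather than the whole network at a given input. We have not treated exact interpolation ($\epsilon=0$), the range $\sigma^2\ge2$, or saturating activations. Whether gradient dynamics reaches the self-tuned state is also open.

\appendix

\section{\label{app:upper}Integrating Out the Layers}

We prove that, under (H1) and (H3), every hidden-layer event $A$ satisfies
\begin{equation}
\PP(\mathcal F\cap A)\le e^{CND-NLI(u)}\,\Q(A)^{1/2}.\label{eq:upper}
\end{equation}

\textbf{One layer:} Put $\theta=Np(v-1)$. Then $0\le\theta\le CN$, $s=\theta\sigma^2/(Nu)$, and $NI=\theta/2+N\log(2-2p)$. The gain of the pilot in layer $l$ is $G_l=\sigma^2N^{-1}\sum_i\ind_{h_i^*>0}\,\xi_i^2$. By Eq.~\eqref{eq:row}, that layer has density
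\[
\mathcal D_l=(2-2p)^Ne^{\theta G_l/2u}
\]
with respect to the prior. Since $\log t\le t-1$,
\begin{equation}
G_l^{\theta/2}\le u^{\theta/2}e^{-NI(u)}\,\mathcal D_l .\label{eq:onelayer}
\end{equation}
If $\theta<2$, then $2p-1\le C/N$, $\mathcal D_l\ge e^{-C}$ and $NI\le1$. Hence $\PP(A)\le e^{CL}\Q(A)$, and Eq.~\eqref{eq:upper} follows. We now assume $\theta\ge2$.

\textbf{Reduction to one direction:} Let $(c_\mu)$ be the centered label vector, normalized to unit length, and let $F=\sum_\mu c_\mu f(x^\mu)$. By (H3), $F\ge\sqrt P/(2B)$ on $\mathcal F$.

Regard $F$ as a Lipschitz function of $W_1$, with all other parameters fixed. Its mean is zero, because $\sum_\mu c_\mu=0$ and the law of $W_1x^\mu$ does not depend on $\mu$. Let $W'$ be an independent copy of $W_1$, let $\omega$ be uniform on $[0,\pi/2]$, and put $W^\omega=W_1\cos\omega+W'\sin\omega$. Integrating along this path and applying Jensen's inequality gives
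\[
|F(W_1)|^\theta\le(\pi/2)^\theta\,\E_{W',\omega}\big|\nabla F(W^\omega)\cdot\partial_\omega W^\omega\big|^\theta .
\]
The matrix $\partial_\omega W^\omega$ is standard Gaussian and independent of $W^\omega$. So the inner product equals $\nu|\nabla F|$, where $\nu$ is a standard Gaussian independent of $\nabla F=\nabla F(W^\omega)$. By Cauchy--Schwarz and $\E|\nu|^{2\theta}\le(2\theta)^\theta$,
\begin{equation}
\E\big[|F|^\theta\ind_A\big]\le e^{CN}N^{\theta/2}\big(\E|\nabla F|^\theta\big)^{1/2}\big(\E[|\nabla F|^\theta\ind_A]\big)^{1/2}.\label{eq:cs}
\end{equation}

We now specify the start of the pilot. Choose $\mu$ with probability $c_\mu^2$, and set
\begin{equation}
z_1^*=\sigma N^{-1/2}\phi(W^\omega x^\mu+\sigma_bb_1).\label{eq:pilot}
\end{equation}
Let $\delta^\mu$ be the gradient of the output with respect to $z_1$ at this point. By the chain rule, $|\nabla F|^2\le\sigma^2N^{-1}\|K_0\|\sum_\mu c_\mu^2|\delta^\mu|^2$. Since $\theta\ge2$,
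\[
|\nabla F|^\theta\le\big(\sigma^2\|K_0\|/N\big)^{\theta/2}\,\E_\mu|\delta^\mu|^\theta .
\]
A uniform unit vector has overlap at least $1/2$ with a given one with probability at least $e^{-CN}$. Thus $|\delta^\mu|^\theta\le e^{CN}\E_{e_1}|\delta^\mu\cdot e_1|^\theta$. Moreover,
\[
\delta^\mu\cdot e_1=(a\cdot e_L)\prod_{l=2}^LG_l^{1/2}.
\]
The event $A$ does not involve the readout, so integrating over $a$ contributes at most $\theta^{\theta/2}$. Applying Eq.~\eqref{eq:onelayer} to layers $L,\dots,2$ gives
\[
\E\big[|\nabla F|^\theta\ind_A\big]\le e^{CN}\big(\|K_0\|u^L\big)^{\theta/2}e^{-NLI}\,\Q(A).
\]
We insert this in both factors of Eq.~\eqref{eq:cs} and obtain
\begin{equation}
\E\big[|F|^\theta\ind_A\big]\le e^{CN}\big(N\|K_0\|u^L\big)^{\theta/2}e^{-NLI}\,\Q(A)^{1/2}.\label{eq:moment}
\end{equation}
Since $\theta>0$, we have $u>\chi$ and so $Nu^L\le R^2$. Markov's inequality now proves Eq.~\eqref{eq:upper}.

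The argument also applies when $\sigma_b=0$. If the pilot's activity vanishes in some layer, so does the product of the gains, and we let $\Q$ draw the later layers from the prior.

\textbf{Proof of Theorems \ref{thm:Z} and \ref{thm:Q}:} Appendix \ref{app:lower} shows that, under (H1), (H2) and (H4), with $\epsilon\le1/(2B)$,
\begin{equation}
Z\ge e^{-NLI(u)-CND_0}.\label{eq:lower}
\end{equation}
Equations \eqref{eq:upper} and \eqref{eq:lower} give Theorem \ref{thm:Z} and the inequality in Theorem \ref{thm:Q}. For the entropy bound take $A=\{d\Pi/d\Q>e^t\}$. Then $\Q(A)\le e^{-t}\Pi(A)$, so $\Pi(A)\le e^{2CND-t}$. Integrating over $t\ge0$ completes the proof.

\section{\label{app:lower}A Channel That Carries All the Labels}

We prove Eq.~\eqref{eq:lower} by prescribing an event for each layer and multiplying the conditional probabilities. Two classical results are used.
\begin{itemize}
\item Khatri--\v Sid\'ak \cite{sidak}: under a centered Gaussian measure, the intersection of a symmetric convex set and a symmetric slab has probability at least the product of their probabilities.
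\item Daniels \cite{daniels}: if $\Phi_N$ is the empirical distribution function of independent samples from a continuous distribution function $\Phi$, then $\Phi_N\le4\Phi$ everywhere with probability $3/4$.
\end{itemize}
A slab whose half-width is $H\ge1$ standard deviations has probability at least $e^{-C/H^2}$. We also use the identity
\begin{equation}
(\phi(h)-\phi(h'))^2+(\phi(-h)-\phi(-h'))^2=(h-h')^2-2(hh')_-,\label{eq:sym}
\end{equation}
where $t_-=\max(-t,0)$. By (H4), $N$ is large and $P\le N^2$.

\begin{lemma}[Planting a neuron]\label{lem:plant}
Let $\hat z^1,\dots,\hat z^P$ have norms at most $M$, where $M\ge1$, and let them span at most $BN+1$ dimensions. For a standard Gaussian row $\hat w$, any vector $\hat w_0$, and $0<\eta\le1$,
\[
\PP\big(|(\hat w-\hat w_0)\cdot\hat z^\mu|\le\eta\ \text{for all }\mu\big)\ge\exp\big[-|\hat w_0|^2/2-CN\log(M\bar\alpha/\eta)\big].
\]
\end{lemma}
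\begin{proof}
Shifting a symmetric set by $\hat w_0$ multiplies its probability by at least $e^{-|\hat w_0|^2/2}$. So take $\hat w_0=0$ and work in the span. Dilating the set by $M\bar\alpha/\eta$ multiplies its probability by at most $(M\bar\alpha/\eta)^{BN+1}$. By Khatri--\v Sid\'ak, the dilated set has probability at least $e^{-CP/\bar\alpha^2}\ge e^{-CN}$.
\end{proof}

On this event we say that the row is \emph{planted at $\hat w_0$ with accuracy $\eta$}.

Given the activities $z^\mu$ of a layer and a unit vector $e$, we split them into a signal $t^\mu=e\cdot z^\mu$ and a background $\zeta^\mu=z^\mu-t^\mu e$. We set
\[
\bar t=\max_\mu|t^\mu|,\qquad r=\max_\mu|\zeta^\mu-\zeta^1|,\qquad q=|\zeta^1|^2+\sigma_b^2,\qquad\rho=\frac{r+\bar t}{\sqrt q}.
\]
Primes denote the corresponding quantities in the next layer.

\begin{lemma}[A renormalized layer]\label{lem:layer}
Let $u'\in[\chi/2,2]$, let $p$ correspond to $u'$ through Eq.~\eqref{eq:main}, and put $\bar p=\max(p,1-p)$. Let $q>0$, $H\ge\bar\alpha$, $e^{-20N}\le\kappa\le1$, $0<\delta\le1$, $N\ge N_*(\delta)$ and $P\le N^2$. With probability at least
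\[
\kappa^2N^{-C}\exp\big[-NI(u')-CP/H^2\big],
\]
there is a unit vector $e'$ such that, with $\Delta=C\rho^{1/6}\bar t$,
\begin{align}
\max_\mu|t'^\mu-\sqrt{u'}\,t^\mu|&\le\Delta+C\kappa\bar t+C(Hr+\kappa\sqrt q)/\sqrt N,\label{eq:i}\\
r'&\le(\sigma\sqrt{\bar p}+\delta)\,r+\Delta,\label{eq:ii}\\
\big|\,|\zeta'^1|-\sigma\sqrt{pq}\,\big|&\le\delta\sqrt q+\Delta .\label{eq:iii}
\end{align}
The constant $C$ does not depend on $\delta$.
\end{lemma}
\begin{proof}
The preactivations are $h^\mu=t^\mu\xi+g^\mu$, where $\xi=We$ is independent of all the $g^\mu=\hat W\hat\zeta^\mu$. Let $S=\{i:g_i^1>0\}$, let $\xi_S$ be $\xi$ with its entries outside $S$ set to zero, and let $e'=\xi_S/|\xi_S|$. We impose three groups of conditions.

\emph{Gain.} We require $|S|=\lceil pN\rceil$ and $\sigma^2|\xi_S|^2/N\in[u',u'(1+\kappa/N)]$. By Stirling's formula for the binomial and chi-squared laws, the probability is at least $\kappa N^{-C}e^{-N\mathcal I}$, where, with $v=p^2/(1-p)^2$,
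\[
\mathcal I=p\log(2p)+(1-p)\log(2-2p)+\tfrac p2(v-1-\log v)=I(u').
\]

\emph{Background.} For all $\tau>0$ and all $\mu$ we require
\begin{gather*}
\#\{i:|g_i^1|\le\tau\sqrt q\}\le4N\tau,\qquad|g^\mu-g^1|\le2\sqrt N\,r,\\
\tfrac\sigma{\sqrt N}|\phi(g^\mu)-\phi(g^1)|\le(\sigma\sqrt{\bar p}+\delta)r,\qquad
\Big|\tfrac\sigma{\sqrt N}|\phi(g^1)|-\sigma\sqrt{pq}\Big|\le\tfrac\delta2\sqrt q .
\end{gather*}
The $|g_i^1|$ are independent of $S$, so Daniels' theorem gives the first condition with probability at least $3/4$. Given $S$, the neurons are independent, each with density at most $2$ relative to the prior. By Eq.~\eqref{eq:sym}, the conditional mean of $N^{-1}|\phi(g^\mu)-\phi(g^1)|^2$ is at most $(\bar p+1/N)r^2$. Bernstein's inequality and a union bound give the other three conditions with probability at least $1-CPe^{-c\delta^2N}$. Together the four have probability at least $1/2$.

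\emph{Direction.} We require $\sum_{i\notin S}\xi_i^4\le6N$, which has probability at least $1/2$. Given everything so far, $e'$ is uniform on the unit sphere of $\mathbb R^S$. Write $e'=\nu/|\nu|$ with $\nu$ standard Gaussian in $\mathbb R^S$. By Khatri--\v Sid\'ak, the conditions
\[
\sum_i\nu_i^4\le6N,\qquad|\nu\cdot\phi(g^1)|\le\kappa\sqrt{Nq},\qquad|\nu\cdot(\phi(g^\mu)-\phi(g^1))|\le2H\sqrt N\,r\quad\text{for all }\mu
\]
hold together with probability at least $c\kappa e^{-CP/H^2}$, which is at least $e^{-CN}$. For small enough $c'$, the event $|\nu|\le c'\sqrt N$ has less than half this probability, and we remove it. What remains implies $\sum_i\xi_i^4\le CN$ and
\begin{equation}
|e'\cdot\phi(g^\mu)|\le C(Hr+\kappa\sqrt q).\label{eq:leak}
\end{equation}

\emph{Conclusion.} Let $S^\mu$ be the set of neurons with $|g_i^1|\le|g_i^\mu-g_i^1|+|t^\mu\xi_i|$. For any $\tau>0$, $|S^\mu|\le4N\tau+CN\rho^2/\tau^2$. Hence $|S^\mu|\le CN\rho^{2/3}$.

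Outside $S^\mu$, the numbers $g_i^1$, $g_i^\mu$ and $h_i^\mu$ have the same sign. So the vector $\phi(h^\mu)-\phi(g^\mu)-t^\mu\xi_S$ is supported on $S^\mu$, and its entries are bounded by $\bar t|\xi_i|$. By Cauchy--Schwarz its squared norm is at most $CN\rho^{1/3}\bar t^2$. Therefore
\[
\Big|z'^\mu-\frac\sigma{\sqrt N}\phi(g^\mu)-\frac{\sigma|\xi_S|}{\sqrt N}\,t^\mu e'\Big|\le\Delta .
\]
Projecting on $e'$ and using Eq.~\eqref{eq:leak} gives Eq.~\eqref{eq:i}. Projecting on the orthogonal complement gives Eq.~\eqref{eq:ii}. It also gives Eq.~\eqref{eq:iii}, because $|e'\cdot\phi(g^1)|\le C\sqrt q$.
\end{proof}

\textbf{Choice of parameters:} On $[\chi,1]$ we have $\sigma^2\bar p=\sigma^2p<1$. Fix $\delta>0$, $\beta<1$ and a neighborhood of $[\chi,1]$ inside $[\chi/2,2]$ on which $\sigma\sqrt{\bar p}+\delta\le\beta$. Put
\[
j_l=\min(l,L-l),\qquad d_l=(1+j_l/j_*)^{-18},\qquad\eta=c_0(\epsilon/\bar\alpha)^6,
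\]
where $j_*$ is a large constant and $c_0$ is a small constant, chosen last. Choose $l_1\le C\log(1/\eta)$ so that $\beta^l\le\eta(1+l)^{-36}\le\eta d_l^2$ for all $l\ge l_1$.

We may assume $R\ge\beta^{-l_1}$. Indeed, $\beta^{-2l_1}\le N$ by (H4), and raising $R$ to this value changes $LI(u)$ by at most $Cl_1$.

The signal will be kept close to $\gamma_ly^\mu$, where
\[
\gamma_l=R^{-1}u^{l/2}d_l,\qquad\text{so that}\qquad \frac{d_l}{\sqrt{BN}}\le\gamma_l\le\beta^{l_1}d_l\le\eta d_l .
\]
The factor $d_l$ weakens the signal in the middle of the network, which makes the nonlinear errors summable. The gains $u_l=(\gamma_l/\gamma_{l-1})^2$ lie in the chosen neighborhood if $j_*$ is large. They satisfy $\sum_l\log(u_l/u)=0$ and $\sum_l\log^2(u_l/u)\le C$. Since $I$ is smooth,
\begin{equation}
\sum_{l=1}^LI(u_l)\le LI(u)+C.\label{eq:sumI}
\end{equation}
We will maintain, by induction, $\mathcal E_l:=\max_\mu|t_l^\mu/\gamma_l-y^\mu|\le\epsilon/2$ and $r_l+q_l\le C$. In particular $\bar t_l\le C\gamma_l$.

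\textbf{First layer:} For $k\le B$, plant neuron $k$ at $\sigma^{-1}\sqrt{NB}\,\gamma_1(w_k,0)$ with accuracy $\eta$. Take $e_1=B^{-1/2}(\varsigma_1,\dots,\varsigma_B,0,\dots,0)$. Then $\mathcal E_1\le C\eta$. With probability at least $1/2$ over the other neurons, $\max_\mu|z_1^\mu|\le C$.

\textbf{Relay layers, $2\le l\le\min(l_1,L)$:} Plant two neurons at $\pm\sigma^{-1}\sqrt{2Nu_l}\,(e_{l-1},0)$ with accuracy $\eta d_l$. Take $e_l=(1,-1,0,\dots,0)/\sqrt2$. Since $\phi(h)-\phi(-h)=h$, we get $\mathcal E_l\le\mathcal E_{l-1}+C\eta$.

Consider the other $N-2$ neurons. By Eq.~\eqref{eq:sym}, Bernstein's inequality and $\beta^2>\chi$, with probability at least $1/2$ their part of $z_l^1$ has norm at most $\beta|\hat z^1_{l-1}|$, and their part of each $z_l^\mu-z_l^1$ has norm at most $\beta|z_{l-1}^\mu-z_{l-1}^1|$. Hence
\[
r_l\le\beta r_{l-1}+C\gamma_l,\qquad\sqrt{q_l}\le\sigma_b+\beta\sqrt{q_{l-1}}+C\gamma_l .
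\]
So $r_l$ and $q_l$ stay bounded, and $r_{l_1}\le C\beta^{l_1}$. By Lemma \ref{lem:plant}, the first layer and the relay layers together have probability at least $e^{-CN\log^2(\bar\alpha/\epsilon)}$.

\textbf{Renormalized layers:} For $l_1\le l<L$, pass from layer $l$ to layer $l+1$ by Lemma \ref{lem:layer}, with
\[
u'=u_{l+1},\qquad H=\bar\alpha(1+j_l),\qquad\kappa=\eta d_l/L .
\]
Here $\kappa\ge e^{-20N}$ by (H4). Suppose that $\rho_n\le\eta^{1/2}d_n$ for $l_1\le n<l$. Since $d_n/d_l\le(1+|l-n|)^{18}$, Eq.~\eqref{eq:ii} gives
\[
r_l\le C\beta^l+C\eta\sum_{n=l_1}^{l-1}\beta^{l-n}d_n^{7/6}\le C\eta d_l^{7/6}.
\]
As $q_l\ge\sigma_b^2$, it follows that $\rho_l\le C\eta d_l\le\eta^{1/2}d_l$, which closes this induction. Equation \eqref{eq:iii} keeps $q_l$ bounded. Dividing Eq.~\eqref{eq:i} by $\gamma_{l+1}$ gives
\[
\mathcal E_{l+1}-\mathcal E_l\le C\big[(\eta d_l)^{1/6}+\bar\alpha(1+j_l)\,\eta\, d_l^{1/6}+\eta/L\big].
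\]
Because $d_l^{1/6}=(1+j_l/j_*)^{-3}$, the sum over all layers, including the relays, is at most $C\bar\alpha\eta^{1/6}$. This is at most $\epsilon/2$ if $c_0$ is small. By Eq.~\eqref{eq:sumI} and $I\ge0$, the renormalized layers together have probability at least
\[
\exp\big[-NLI(u)-CN-CL\log(NL)\big].
\]

\textbf{Readout:} Plant $(a,b)$ at $(e_L/\gamma_L,0)$ with accuracy $\epsilon/2$. Since $\gamma_L^{-2}\le BN$, this has probability at least $e^{-CN\log(\bar\alpha/\epsilon)}$. The network now lies in $\mathcal F$, and Eq.~\eqref{eq:lower} follows.

\section{\label{app:layers}Statistics of the Layers}

We prove Theorem \ref{thm:crit}. By Theorem \ref{thm:Q}, it suffices to show that its conclusions fail with $\Q$-probability at most $e^{-HND}$, where $H$ can be made as large as we wish by enlarging the constants in those conclusions. We say that such a statement holds \emph{overwhelmingly}. Union bounds over $e^{CND}$ events preserve this property, so we may fix $x$. Expectations $\E_\Q$ below are conditional on the earlier layers.

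\textbf{Concentration:} The density \eqref{eq:row} is at most $2(1-p)e^{s\xi^2/2}$. This weight is even in $\hat w$. The prior weighted by $e^{s\xi^2/2}$ is $\sqrt v$ times a centered Gaussian law whose covariance has norm $v$.

Let $X_l=N^{-1}\sum_iX_l(\hat w_i)$ be an average over the rows of layer $l$. Suppose that the function $X_l(\cdot)$ is determined by the past, and that $0\le X_l(\hat w)\le C(1+(\hat w\cdot n)^2)$ for a unit vector $n$ determined by the past. The terms are then uniformly subexponential, so
\[
\E_\Q\,e^{\tau N|X_l-\E_\Q X_l|}\le2e^{C\tau^2N}\qquad(0\le\tau\le c).
\]
Iterate this over a block of $k$ layers, take $\tau=c\min(1,\sqrt{D/k})$, and use $2^L\le e^{ND}$. We find that, overwhelmingly,
\begin{equation}
\sum_{l\in\text{block}}|X_l-\E_\Q X_l|\le C(\sqrt{Dk}+D).\label{eq:conc}
\end{equation}

\textbf{Proof of (b):} Let $h=\hat w\cdot\hat z_{l-1}(x)$, and let $n$ be any unit direction. The even bound on the density gives
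\[
\sigma^2\,\E_\Q\big[\ind_{h>0}(w\cdot n)^2\big]\le\sigma^2(1-p)v^{3/2}=u .
\]
Thus every tangent vector has conditional mean gain at most $u$. Follow a fixed unit vector through the block, and apply $\log(G/u)\le G/u-1$ to each of its gains $G$. By Eq.~\eqref{eq:conc}, its final squared length is overwhelmingly at most $u^ke^{C(\sqrt{Dk}+D)}$. A union bound over the blocks and over a $\frac12$-net of $5^N$ unit vectors proves (b).

\textbf{The input aligns with the pilot:} Write $z_l=z_l(x)$, and let $\psi_l$ be the angle between $\hat z_l$ and $\hat z_l^*$. Under the prior, their next preactivations satisfy
\[
\E(hh^*)_-=|\hat z_l||\hat z_l^*|\,\frac{\sin\psi_l-\psi_l\cos\psi_l}{\pi}\ge c|\hat z_l||\hat z_l^*|\psi_l^3 .
\]
Let $M=(L/D)^{1/6}\ge1$. For $\lambda>0$ define
\[
U_l(\lambda)=|\lambda z_l-\lambda^{-1}z_l^*|^2+M^2(\lambda^2+\lambda^{-2}).
\]
The homogeneity of $\phi$, the even bound on the density, Eq.~\eqref{eq:sym} and $u\le1$ give
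\begin{equation}
\E_\Q U_{l+1}(\lambda)\le U_l(\lambda)+\sigma_b^2(\lambda-\lambda^{-1})^2-c|\hat z_l||\hat z_l^*|\psi_l^3 .\label{eq:drift}
\end{equation}
Call layer $l$ \emph{small} if $\max(|z_l|,|z_l^*|)\le M$, and \emph{large} otherwise. We apply Eq.~\eqref{eq:drift} with two choices of $\lambda_l$. For each choice put $U_l=U_l(\lambda_l)$ and $X_{l+1}=U_{l+1}(\lambda_l)/U_l$.

First take $\lambda_l=1$. Then $U_l\le6M^2$ on small layers, so
\[
\E_\Q X_{l+1}-1\le-cM^{-2}\psi_l^3\,\ind_{l\text{ small}} .
\]
Next let $\lambda_l$ minimize $U_l(\cdot)$. Then $M^2(\lambda_l^2+\lambda_l^{-2})\le U_l\le4(|z_l|^2+M^2)^{1/2}(|z_l^*|^2+M^2)^{1/2}$, so
\[
\E_\Q X_{l+1}-1\le\sigma_b^2M^{-2}-cM^{-1}\psi_l^3\,\ind_{l\text{ large}} .
\]
For both choices, $\log(U_{l+1}/U_l)\le X_{l+1}-1$, and $X_{l+1}$ meets the conditions of Eq.~\eqref{eq:conc}. Also $U_L\ge2M^2$, so
\[
\log(U_L/U_1)\ge-\log(1+|z_1|^2+|z_1^*|^2)\ge-CD
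\]
overwhelmingly, by a chi-squared tail bound. Summing over $l$ for both choices yields $\sum_{l<L}\psi_l^3\le C(M^2\sqrt{DL}+L/M)$. By H\"older's inequality,
\begin{equation}
\frac1L\sum_{l<L}\psi_l\le C(D/L)^{1/18}.\label{eq:angle}
\end{equation}

\textbf{Proof of (a):} We use the directions $e_l$ of the pilot. Its active fraction $p_l^*$ and its gain $G_l$ have conditional means $p$ and $u$. Let
\[
\Gamma_l=\frac1N\sum_i(1+\xi_i^2)\,\big|\ind_{h_i>0}-\ind_{h_i^*>0}\big| .
\]
Each term depends only on the projection $\bar w$ of a row on a space of dimension at most three. Bound $\xi^2$ by $|\bar w|^2$, both here and in the density. Under the prior the direction of $\bar w$ is independent of its length, and the two signs differ with probability $\psi_{l-1}/\pi$. Hence $\E_\Q\Gamma_l\le C\psi_{l-1}$. Finally,
\[
|p_l(x)-p|\le|p_l^*-p|+\Gamma_l,\qquad|J_l(x)e_{l-1}-\sqrt u\,e_l|^2\le2\sigma^2\Gamma_l+2|G_l-u| .
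\]
Equations \eqref{eq:conc} and \eqref{eq:angle} prove (a).

\textbf{Proof of (c):} The rows are conditionally independent and uniformly sub-Gaussian. So $\|W_l\|>C\sqrt N$ has conditional probability at most $e^{-N}$, and overwhelmingly this happens in at most $CD$ layers. Consider a block of $k$ layers that contains none of these. By telescoping,
\[
|J_{l,l+k}e_l-u^{k/2}e_{l+k}|\le C^k\sum_{n=l+1}^{l+k}|J_ne_{n-1}-\sqrt u\,e_n| .
\]
By (a) and Markov's inequality, the right side exceeds $\chi^{k/2}/2$ for at most $C_kL(D/L)^{1/18}$ blocks. Since $u\ge\chi$, this proves (c).

\section{\label{app:ext}Generalization and Extensions}

\textbf{Proof of Corollary \ref{cor:gen}:} Equation \eqref{eq:lower} holds for every sample. On $\mathcal G$, Eq.~\eqref{eq:upper} applied to the first half of the sample bounds the prior probability of fitting that half by $e^{CND_0-NLI(u)}$, with the same $u$. A fixed function with $\varepsilon_g>t$ fits the second half with probability at most $e^{-t\lfloor P/2\rfloor}$. By Fubini's theorem,
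\[
\E_{\rm data}\big[\ind_{\mathcal G}\,\Pi(\varepsilon_g>t)\big]\le\min\big\{1,\ e^{CND_0-t\lfloor P/2\rfloor}\big\}.
\]
Integrating over $t$ gives the result.

\textbf{Proof of Theorem \ref{thm:nobias}:} Appendix \ref{app:upper} applies unchanged, so only the lower bound is needed. We follow Appendix \ref{app:lower} with the constant amplitude $\gamma_l=1/R$ and with $u_l=1$. We choose $l_1=\lceil C\log L\rceil$ so that $\beta^{l_1}\le L^{-12}$, and we plant with accuracy $L^{-2}$. Terms $o(1)$ refer to $N\to\infty$ at fixed $L$. The planted neurons contribute $o(1)$ to all the norms below.

A common component of the activities will take the place of the bias. Let $n=(1,\dots,1)/\sqrt N$. In each relay layer, give the unplanted row $i$ the mean $(-1)^i(4/\sigma)n$. By Cauchy--Schwarz, an event of probability at least $1/2$ under this shifted law has prior probability at least $e^{-CN}$.

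The law of $h_i^\mu$ depends on $z^\mu$ only through $|z^\mu|$ and $n\cdot z^\mu$. By induction and Bernstein's inequality, we may therefore require that in each layer these two numbers lie within $o(1)$ of values independent of $\mu$. The value of $n\cdot z^\mu$ is $\sigma/\sqrt{2\pi}$ in the first layer. It does not decrease afterwards, by Jensen's inequality applied to the even rows. The norms grow by at most a constant factor per layer. The laws of the even and odd rows are reflections of each other, so Eq.~\eqref{eq:sym} again lets us require $r'\le\beta r+o(1)$. At layer $l_1$ we thus have
\[
r\le CL^{-12}+o(1),\qquad c\le q\le L^C,
\]
with total probability at least $e^{-CN\log^2L}$.

For the remaining layers use Lemma \ref{lem:layer} with $u'=1$, $\delta=c/L$, $H=L$ and $\kappa=L^{-C'}$, where $C'$ is large. Here $\bar p=p$ and $\bar t=o(1)$. By Eqs.~\eqref{eq:ii} and \eqref{eq:iii}, $r$ and $q$ do not increase, and $r/\sqrt q$ grows by at most a factor $1+C/L$ per layer, all up to $o(1)$. Hence $\rho\le CL^{-12}+o(1)$ throughout.

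By Eq.~\eqref{eq:i}, each layer adds at most $CL^{-2}+o(1)$ to $\mathcal E$. So $\mathcal E_L\le\epsilon/2$ for large $L$ and $N$. Planting the readout gives $\log Z\ge-NLI(1)-CN\log^2L$, as required.

\textbf{Proof of Corollary \ref{cor:m}:} The combination $\sum_kkf_k$ of the outputs is a constant multiple of a single-output network. When the targets are fitted, it lies within $1/(2B)$ of the labels. So Eq.~\eqref{eq:moment} gives the upper bound on $Z$.

For the lower bound, run the construction of Appendix \ref{app:lower} for $L-1$ layers with a sufficiently small constant tolerance. In layer $L$, for each $k\le m$, plant neuron $k$ at $(e_{L-1}/\gamma_{L-1},\,-(k-1)/\sigma_b)$. Its activation then approximates $\phi(y^\mu-k+1)$. The other neurons keep all norms bounded with probability at least $1/2$. The functions $\phi(y-k+1)$ span all functions on $\{1,\dots,m\}$. So each readout can be planted at a vector of norm $O(\sqrt N)$ that produces its target. These $2m$ plantings have probability at least $e^{-C_mN}$.

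\textbf{Proof of Corollary \ref{cor:T}:} Fix a small $\epsilon$. Restricting the average to $\mathcal F$ gives $Z_T\ge e^{-P\epsilon^2/2T}Z$, and Theorems \ref{thm:Z} and \ref{thm:nobias} bound $Z$ from below.

For a second lower bound, note that under the prior $\max_\mu|z_L^\mu|\le C$ with probability tending to one. Planting the readout at zero with accuracy $\epsilon$ gives $Z_T\ge e^{-CN-P(\sqrt V+\epsilon)^2/2T}$.

Conversely, $\sum_\mu(f(x^\mu)-y^\mu)^2\ge(F-\sqrt{PV})^2$. Split the average according to whether $F\ge\epsilon\sqrt P$, and use Eq.~\eqref{eq:moment}. This gives
\[
Z_T\le e^{CN-NLI(1)}+e^{-P(\sqrt V-\epsilon)^2/2T}.
\]
The claim follows on letting $N\to\infty$, then $L\to\infty$, and then $\epsilon\to0$.

\end{document}
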